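# Adaptive confidence intervals at a fixed regression function: a necessary and sufficient condition for nested convex classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how short a confidence interval in fixed design regression can be if its coverage must be asymptotically correct at each fixed regression function. The target is a linear functional, the model is a nested family of convex classes built from compact ones, and the desired order of length on each class is arbitrary. A condition on the modulus of continuity is shown to be sufficient for such intervals to exist when the errors are i.i.d. with finite variance, and necessary when they also have finite Fisher information. Under the latter assumption, consider the value at an interior point and nested Hölder classes with known bounds and a least exponent. The optimal rates can be attained simultaneously if and only if the set of exponents is well-ordered. Without known bounds, no adaptation to the exponent is possible. For well-ordered sets with least element 1, such as the positive integers, one data-driven bandwidth makes the flat-top kernel bootstrap asymptotically exact at every Lipschitz function. At functions obeying the bounds, its length is within an arbitrarily slowly growing factor of the optimal rate.

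## 1 Introduction

This article concerns the limits of the usual asymptotic justification for confidence intervals in nonparametric regression. Observations $Y_i=r(x_i)+\epsilon_i$ are available, and an interval is wanted for $r(x)$ or another linear functional of $r$. The usual justification holds $r$ fixed and shows that the coverage becomes correct as $n\to\infty$. We ask which lengths are compatible with this requirement when the smoothness of $r$ is unknown.

Much of the literature on smoothing bias is of this fixed function kind, including Härdle and Bowman [15], Härdle and Marron [16], and Calonico, Cattaneo and Farrell [8]. McMurry and Politis [20] observed that an infinite order flat-top kernel has bias $o(h^k)$ at a function with $k$ continuous derivatives. The residual bootstrap is therefore valid, without correction, at a bandwidth of order $n^{-1/(2k+1)}$. Since one kernel serves for every $k$, they proposed estimating this single bandwidth from the data. Their theorem, however, takes $k$ as given. It leaves open whether any bandwidth selector, or any other method, gives valid intervals whose length adapts to $k$.

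For *honest* intervals, whose coverage holds uniformly over a class, the corresponding theory is well developed. Low [19] showed that honest intervals cannot adapt to smoothness. Donoho [10], Cai and Low [7], and Armstrong and Kolesár [1] expressed what is possible over convex classes through moduli of continuity. Adaptation can be recovered by excluding functions, as in Picard and Tribouley [22] and Giné and Nickl [14].

The honest lower bounds use a different unfavorable function at each sample size, so they do not settle the fixed function question. Indeed the answers differ. Hoffmann and Nickl [17] constructed density bands that are valid at each fixed function and adapt to finitely many Hölder balls of known radius. Bull [5] proved that in white noise this cannot be done for an interval of exponents, even within a weakly self-similar subclass. Bull and Nickl [6] have a related negative result for $L^2$ confidence sets. We know of no criterion that separates the possible cases from the impossible ones.

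We give such a criterion for nested convex classes, arbitrary linear functionals that are continuous on the classes, and arbitrary target lengths (Theorem 1). It is sufficient under finite error variance and necessary under finite Fisher information. For Hölder classes with known bounds it identifies all attainable lengths (Theorem 2). The dividing line for the optimal rates is well-ordering of the exponents, rather than their finiteness or countability. In particular, an interval that is valid on a Hölder ball loses a power of $n$ on all but countably many of the smoother balls of the same radius. For the question left open in [20], the answer is negative without prior bounds on the derivatives (Theorem 3). With such bounds it is positive, up to an arbitrarily slowly growing factor in the length (Theorem 4).

The proofs build on several earlier ideas. The affine estimators and the honest building block follow [7, 10]. Testing a closed class before using it comes from [17], and the lower bound develops the perturbation arguments of [5, 6, 19]. Topological and category arguments appear in Dembo and Peres [9], Pfanzagl [21], and Putter and van Zwet [23]. Ordinals are used to control successive revisions of a hypothesis in learning theory [3, 12].

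Section 2 sets out the model and notation. Section 3 characterizes the attainable lengths, and Section 4 gives the bootstrap procedure. All proofs are collected in Section 5.

## 2 Description of the Problem

We observe $Y_i=r(x_i)+\epsilon_i$, $i=1,\dots,n$, with $r\in C[0,1]$. The law of the data is written $P_r$. The following two assumptions are in force throughout.

**Assumption 1** *The design is $x_i=Q((i-1/2)/n)$, where $Q$ is the quantile function of a continuous, strictly positive density $p$ on $[0,1]$.*

**Assumption 2** *The errors are i.i.d. from a law $F$, not depending on $n$, with mean zero and variance $\sigma^2\in(0,\infty)$.*

We call $F$ *regular* if it has an absolutely continuous density with finite Fisher information $\mathcal I$ for location. Normal errors are regular. This property is needed only for lower bounds.

The model is described by a smoothness index $s$ and a radius $L$. Topological terms refer to the supremum norm unless another is named.

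**Assumption 3** *For $s$ in a nonempty set $S\subset\mathbb R$ and $L=1,2,\dots$, the class $\mathcal F(s,L)$ is a nonempty compact convex subset of $C[0,1]$, and*

$$\mathcal F(s,L)\subset\mathcal F(s',L')\qquad\text{whenever } s'\le s \text{ and } L'\ge L .$$

*The functional $\theta$ is linear on the span of the classes and continuous on each class.*

Put $\mathcal F_s=\bigcup_L\mathcal F(s,L)$ and $\mathcal F=\bigcup_s\mathcal F_s$. A known radius corresponds to classes that do not depend on $L$. For each $s\in S$ a positive sequence $\rho_n(s)$ of target lengths is given. Fix $\alpha\in(0,1)$, and write $|C|$ for the length of an interval $C$.

**Definition 1** *The targets are attainable if there are confidence intervals $C_n$ such that*

$$\liminf_{n\to\infty}P_r(\theta(r)\in C_n)\ge1-\alpha\qquad\text{for every } r\in\mathcal F, \tag{1}$$

$$|C_n|=O_{P_r}(\rho_n(s))\qquad\text{for every } s\in S \text{ and every } r\in\mathcal F_s. \tag{2}$$

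No uniformity in $r$ is required in either display. Let $\|g\|_{2,n}^2=\sum_ig(x_i)^2$. For $A\subset G$, the between-class modulus of [7] is

$$\omega_n(A,G)=\sup\{|\theta(g)-\theta(f)| : f\in A,\ g\in G,\ \|g-f\|_{2,n}\le1\}.$$

Our main examples are Hölder balls. For $s>0$ and $k=\lceil s\rceil-1$, let

$$\|r\|_{(s)}=\max\left\{\|r\|_\infty,\dots,\|r^{(k)}\|_\infty,\ \sup_{u\ne v}\frac{|r^{(k)}(u)-r^{(k)}(v)|}{|u-v|^{s-k}}\right\}.$$

This norm is nondecreasing in $s$. The balls $\Sigma(s,L)=\{r:\|r\|_{(s)}\le L\}$ are convex, and compact by the Arzelà–Ascoli theorem. The minimax rate on $\Sigma(s,L)$ under normal errors is

$$\psi_n(s)=n^{-s/(2s+1)}.$$

In all results on specific classes, $\theta(r)=r(x)$, where $x\in[\eta,1-\eta]$ and $0<\eta<1/2$ are fixed.

We also use the Gasser–Müller estimator [13],

$$\hat r_h(x)=\sum_{i=1}^nw_i(x)Y_i,\qquad w_i(x)=\int_{u_{i-1}}^{u_i}\frac1hK\Big(\frac{x-u}h\Big)du, \tag{3}$$

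where $u_0=0$, $u_n=1$, and $u_i=(x_i+x_{i+1})/2$ otherwise. The Fourier transform of $K$ is taken to be real, even, infinitely differentiable, compactly supported, and equal to 1 near the origin. Thus $K$ is a rapidly decreasing flat-top kernel with integral one, and all its moments of positive order vanish. Put

$$\gamma_s=e\,\eta^{-s}\int|u|^s|K(u)|\,du .$$

## 3 Attainable Lengths

The criterion is the absence of the following configuration.

**Definition 2** *An obstruction is a sequence of nonempty compact convex sets $A_1\subset A_2\subset\cdots$, all contained in a single class $\mathcal F(s,L)$, together with indices $s_m\in S$ such that $A_m\subset\mathcal F_{s_m}$ and*

$$\limsup_{n\to\infty}\frac{\omega_n(A_m,G)}{\rho_n(s_m)}=\infty\quad\text{for every } m,\qquad\text{where } G=\overline{\textstyle\bigcup_mA_m}.$$

A subset of a complete metric space is *residual* if it contains a countable intersection of dense open sets. Such a set is dense.

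**Theorem 1** *Suppose Assumptions 1–3 hold.*

*(a) If there is no obstruction, there are intervals, not depending on $F$, which satisfy (1) and (2) for every error law allowed by Assumption 2.*

*(b) Suppose there is an obstruction and $F$ is regular. If $|C_n|=O_{P_r}(\rho_n(s_m))$ for every $m$ and every $r\in A_m$, then*

$$\liminf_{n\to\infty}P_r(\theta(r)\in C_n)=0$$

*for all $r$ in a residual subset of $G$.*

*Hence, for regular $F$, the targets are attainable if and only if there is no obstruction.*

**Remark:** In the honest theory of [7], the length on a class is governed by its modulus against the whole model. Theorem 1 asks for much less. In each increasing sequence, just one member must meet its target, and only against the closure of that sequence. The criterion depends neither on $\alpha$ nor on the particular regular error law.

**Remark:** The interval in (a) is obtained by arranging countably many closed convex sets in a decreasing well-ordered chain. Each set carries honest intervals, and the data discard the sets that do not contain $r$. With probability tending to one, the result coincides with an honest interval for a class depending on $r$. So whenever the targets are attainable under regular errors, they are attainable in this way. The sample size at which the correct sets are discarded depends on $r$, and no uniform coverage over $\mathcal F$ is claimed.

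We now specialize to Hölder classes with known bounds. Let $S\subset(0,\infty)$ have a least element $s_0$, let $B$ be a positive nondecreasing function on $S$, and put

$$\mathcal H_s=\{r:\|r\|_{(t)}\le B(t)\text{ for all } t\in S \text{ with } t\le s\}. \tag{4}$$

The bounds may grow arbitrarily fast. For constant $B$, these are ordinary Hölder balls.

**Theorem 2** *Let $F$ be regular and $\mathcal F(s,L)=\mathcal H_s$. The targets are attainable if and only if every nonincreasing sequence $s_m$ in $S$, with limit $s_*$, satisfies*

$$\psi_n(s_*)=O(\rho_n(s_m))\qquad\text{for some } m. \tag{5}$$

*When this holds, (1) can be achieved at every $r$ with $\|r\|_{(s_0)}<\infty$, and the same intervals work for every error law allowed by Assumption 2.*

A set of real numbers is *well-ordered* if it contains no infinite strictly decreasing sequence. Such a set is countable.

**Corollary 1** *Let $F$ be regular, and let $S$ and $\mathcal H_s$ be as in (4).*

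*(a) Suppose $\psi_n(s)\le\rho_n(s)\le n^{o(1)}\psi_n(s)$ for each $s$. The targets are attainable on the classes $\mathcal H_s$ if and only if $S$ is well-ordered.*

*(b) Let $C_n$ have positive lower limiting coverage at every function in $\Sigma(s_0,L)$. Call $s\ge s_0$ nearly optimal if $|C_n|=O_{P_r}(n^\varepsilon\psi_n(s))$ for all $\varepsilon>0$ and all $r\in\Sigma(s,L)$. The nearly optimal exponents form a well-ordered set.*

*(c) Let the errors be normal with known variance. There are simultaneous bands on $[\eta,1-\eta]$ with lower limiting coverage at least $1-\alpha$ at each $r\in\mathcal H_{s_0}$, and maximal width $O_{P_r}((\log n/n)^{s/(2s+1)})$ at each $r\in\mathcal H_s$ for every $s\in S$, if and only if $S$ is well-ordered.*

*(d) If each $\mathcal H_s$ is restricted to its nondecreasing members, the targets $\psi_n(s)$ are attainable if and only if $S\cap[1,\infty)$ is well-ordered.*

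For example, adaptation is possible over $\{1,2,3,\dots\}$ and over $\{2-1/m:m\ge1\}\cup\{2\}$. It is impossible over $\{1\}\cup\{1+1/m:m\ge1\}$. On $S=[s_0,\infty)$, Theorem 2 shows that the targets $n^\varepsilon\psi_n(s)$ are attainable for each $\varepsilon>0$, while the targets $n^{o(1)}\psi_n(s)$ are not.

The next result covers the case in which no bounds are available. Its negative parts are close in spirit to [6, 21].

**Theorem 3**

*(a) Let $F$ be regular, $S\subset(0,\infty)$, and $\mathcal F(s,L)=\Sigma(s,L)$. The targets are attainable if and only if $\psi_n(t)=O(\rho_n(s))$ for all $s,t\in S$.*

*(b) Let $F$ be regular and $k\in\{1,2,\dots,\infty\}$. Suppose that $|C_n|=o_{P_r}(\psi_n(j))$ for every polynomial $r$ and every finite positive integer $j\le k$. Then $\liminf_nP_r(r(x)\in C_n)=0$ on a residual subset of $C^k[0,1]$, taken with its usual topology.*

*(c) There are intervals which satisfy (1) and have length $O_{P_r}(\sqrt{\log n/n})$ at every function that is real analytic on $[0,1]$, for every error law allowed by Assumption 2.*

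**Remark:** Part (b) applies to the bootstrap of [20] with any bandwidth selector, cross-validation included. If the resulting intervals have length $O_P(n^{-2/5})$ at every twice continuously differentiable function, they fail at a generic continuously differentiable one. When $k$ is known, the order of length obtained in [20] cannot be improved to $o(\psi_n(k))$ throughout $C^k$. This contrasts with estimation, where every function can be a point of superefficiency [4]. Nearly parametric length is possible throughout the analytic functions, whose estimation is surveyed in [18], but not throughout $C^\infty$.

## 4 Bootstrap Confidence Intervals

The intervals of Theorem 1 are conservative and are meant to establish existence. For Hölder classes, the bootstrap of [20] gives a simple alternative with asymptotically exact coverage.

Let $S$ be well-ordered with least element 1, and let $B$ be as in (4). Put $c_s=\max\{1,2\gamma_sB(s)\}$. Choose any sequence $\tau_n\to0$ with $\tau_n\ge1/\log n$. A bandwidth is *dyadic* if it equals $2^{-j}$ for an integer $j\ge0$. The algorithm is as follows.

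1. Accept $s\in S$ if
$$|\hat r_h(x)-\hat r_{h/2}(x)|\le c_th^t+n^{-1/4}$$
for all dyadic $h\ge1/\log n$ and all $t\in S$ with $1<t\le s$. The value $s=1$ is always accepted.
2. Let $\hat h$ be the largest dyadic bandwidth not exceeding
$$\tau_n\sup_{s\text{ accepted}}(nc_s^2)^{-1/(2s+1)}.$$
3. Form the residuals $Y_i-\hat r_{\hat h}(x_i)$ at the design points in $[\eta,1-\eta]$, and center them.
4. Draw $\epsilon_1^*,\dots,\epsilon_n^*$ with replacement from the centered residuals. Smooth $Y_i^*=\hat r_{\hat h}(x_i)+\epsilon_i^*$ at the same bandwidth to obtain $\hat r^*(x)$.
5. With $q^*_\beta$ the conditional $\beta$-quantile of $\hat r^*(x)-E^*\hat r^*(x)$, report
$$C_n=[\hat r_{\hat h}(x)-q^*_{1-\alpha/2},\ \hat r_{\hat h}(x)-q^*_{\alpha/2}].$$

Steps 3–5 are the method of [20]. One bandwidth is used at every stage, and no bias is estimated.

**Theorem 4** *Under Assumptions 1 and 2, $P_r(r(x)\in C_n)\to1-\alpha$ for every Lipschitz function $r$. Moreover,*

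$$|C_n|=O_{P_r}\big(\tau_n^{-1/2}\psi_n(s)\big)$$

*for $s=1$, and for every $s\in S$ such that $r\in\mathcal H_s$.*

**Remark:** The bounds $B(s)$ need not be correct for the coverage statement to hold. They determine only the functions at which the interval is short. The factor $\tau_n$ is a form of undersmoothing, though it may tend to zero arbitrarily slowly. For regular errors, Corollary 1 shows that no method can dispense with well-ordering, and Theorem 3 shows that none can dispense with the bounds.

## 5 Technical Proofs

For $w\in\mathbb R^n$, write $w\cdot g=\sum_iw_ig(x_i)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$. Assumption 1 implies that the gaps between design points lie between $c/n$ and $C/n$, and that the empirical design measure converges weakly to the law with density $p$.

We begin with two preliminary results. The first is a version of the construction for nested classes in [7] that requires only second moments.

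**Lemma 1** *Let $G$ be a compact convex subset of one of the classes. Let $\mathcal C$ be a nonempty collection of nonempty convex subsets of $G$, totally ordered by inclusion, and let $\beta\in(0,1)$. For each $n$ there are closed intervals $J(\kappa)$, increasing in $\kappa\ge1$, and a statistic $\hat M$, with the following properties.*

*(i) If $\kappa\ge\sigma$, then $P_r(\theta(r)\in J(\kappa))\ge1-\beta$ for all $r\in G$.*

*(ii) $|J(\kappa)|\le(1+2a)\hat M$, where $a=4b^2(1+b)$ and $b=16\kappa/\beta$.*

*(iii) If $r\in A\in\mathcal C$, then $E_r\hat M\le(6+4\sigma)\,\omega_n(A,G)$.*

PROOF: If $\theta$ is constant on $G$, let $J(\kappa)$ be that single value and $\hat M=0$. Otherwise let $\Delta>0$ be the length of $\theta(G)$, and let $D$ be the $\|\cdot\|_{2,n}$-diameter of $G$. By convexity,

$$\frac{\Delta}{2\max(1,D)}\le\omega_n(A,G)\le\Delta\qquad\text{for all } A\in\mathcal C .$$

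The integers $j$ such that $\omega_n(A,G)\le2^j$ for some $A\in\mathcal C$ therefore form a half-line that is bounded below. Only these $j$ are used. Let $A^j$ be the union of all $A\in\mathcal C$ with $\omega_n(A,G)\le2^j$. This set is convex, and $\omega_n(A^j,G)\le2^j$.

Let $f\in A^j$, $g\in G$, and $d=g-f$. The segment from $f$ to $g$ lies in $G$, so $|\theta(d)|\le2^j\max(1,\|d\|_{2,n})$. Hence, with $|w|$ the Euclidean norm,

$$\sup_{d\in G-A^j}\ \min_{|w|\le2^j}\{\theta(d)-w\cdot d\}\le2^j .$$

The expression is affine in each argument, both sets are convex, and the ball is compact. By the minimax theorem [11], a single $w$ with $|w|\le2^j$ satisfies $\theta(d)-w\cdot d\le2^j$ for all $d\in G-A^j$. Define

$$U_j^+=\sum_iw_iY_i+\sup_{g\in G}\{\theta(g)-w\cdot g\}.$$

Then $E_rU_j^+\ge\theta(r)$ on $G$, and $E_rU_j^+\le\theta(r)+2^j$ on $A^j$. Its standard deviation is at most $\sigma2^j$. Applying the same argument to $-\theta$ and changing sign gives $U_j^-$, with $E_rU_j^-\le\theta(r)$ on $G$ and $E_rU_j^-\ge\theta(r)-2^j$ on $A^j$.

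Let

$$\hat M=\min_j\{(U_j^+-U_j^-)_++2^j\},$$

let $\hat\jmath$ be the smallest minimizer, and put $J(\kappa)=[U^-_{\hat\jmath}-a\hat M,\ U^+_{\hat\jmath}+a\hat M]$. Property (ii) is immediate.

Fix $r\in G$, and set

$$D_j=E_r(U_j^+-U_j^-)\ge0,\qquad e_j=|U_j^+-E_rU_j^+|+|U_j^--E_rU_j^-|.$$

Then $E_re_j\le2\sigma2^j$. If $r\in A\in\mathcal C$, choose $j$ with $\omega_n(A,G)\le2^j<2\omega_n(A,G)$. We obtain $E_r\hat M\le D_j+2^j+E_re_j\le(3+2\sigma)2^j$, which proves (iii).

For (i), let $M=\min_j(D_j+2^j)$ and $Z(t)=\sum_{2^j\le t}e_j$. Since $E_rZ(t)\le4\sigma t$, Markov's inequality shows that with probability at least $1-\beta$,

$$Z(t)\le bt\qquad\text{for each } t\in\{M/(4b),\ M,\ (1+b)M\}.$$

Work on this event. Evaluating the criterion at an index attaining $M$ gives $\hat M\le M+Z(M)\le(1+b)M$. Hence $2^{\hat\jmath}\le(1+b)M$ and $e_{\hat\jmath}\le b(1+b)M$.

If $2^j\le M/(4b)$, the criterion at $j$ is at least $D_j+2^j-e_j\ge3M/4$. At every other $j$ it exceeds $M/(4b)$. Thus $\hat M\ge M/(4b)$, and so $e_{\hat\jmath}\le a\hat M$. Since $U_j^--e_j\le\theta(r)\le U_j^++e_j$ for all $j$, the interval covers $\theta(r)$. $\square$

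Next, define

$$T_n(g)=\sum_{l=0}^\infty2^{-l}\left|\frac1n\sum_{i=1}^nx_i^l\,(Y_i-g(x_i))\right|.$$

Call a nonempty compact set $G$ *retained* if $\min_{g\in G}T_n(g)\le n^{-1/4}$. A compact set containing a retained set is itself retained.

**Lemma 2** *Fix $r\in C[0,1]$. With probability tending to one, all compact sets containing $r$ are retained. A given compact set not containing $r$ is retained with probability tending to zero.*

PROOF: The first claim follows from $E_rT_n(r)\le2\sigma n^{-1/2}$.

For the second, put $N_n(d)=\sum_l2^{-l}|n^{-1}\sum_ix_i^ld(x_i)|$, so that $T_n(g)\ge N_n(r-g)-T_n(r)$. It suffices to show that $\liminf_n\min_{g\in G}N_n(r-g)>0$. If this fails, then along a subsequence $N_n(r-g_n)\to0$ and $g_n\to g\in G$ uniformly. It follows that $\int_0^1u^l(r-g)(u)p(u)\,du=0$ for every $l$. By the Weierstrass theorem $r=g$, a contradiction. $\square$

PROOF OF THEOREM 1(a): *Step 1: a well-ordered chain inside one class.* Let $\Gamma$ be one of the classes, and put $A(s,L)=\mathcal F(s,L)\cap\Gamma$. We define sets $\Lambda_\xi$ of pairs $(s,L)$ by transfinite recursion, and write

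$$G_\xi=\overline{\textstyle\bigcup_{(s,L)\in\Lambda_\xi}A(s,L)} .$$

Let $\Lambda_0$ consist of all pairs with $A(s,L)$ nonempty, so that $G_0=\Gamma$. Put

$$\Lambda_{\xi+1}=\left\{(s,L)\in\Lambda_\xi:\ \limsup_n\frac{\omega_n(A(s,L),G_\xi)}{\rho_n(s)}=\infty\right\},$$

and take intersections of the $\Lambda_\xi$ at limit ordinals.

The modulus increases with its first argument. By induction, $(s,L)\in\Lambda_\xi$ therefore implies $(s,L')\in\Lambda_\xi$ for all $L'\ge L$. If $(s,L)$ and $(s',L')$ belong to $\Lambda_\xi$ and $s\le s'$, then $(s,\max(L,L'))$ also belongs to $\Lambda_\xi$, and its set contains the other two. So the sets indexed by $\Lambda_\xi$ are directed by inclusion, and $G_\xi$ is compact and convex.

We claim that $G_{\xi+1}\ne G_\xi$ whenever $\Lambda_\xi$ is nonempty. Suppose they are equal. By separability and directedness, there are pairs $(s_m,L_m)\in\Lambda_{\xi+1}$ such that the sets $A(s_m,L_m)$ increase and their union is dense in $G_\xi$. By the definition of $\Lambda_{\xi+1}$, they form an obstruction. This proves the claim.

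A strictly decreasing well-ordered family of closed sets in a separable metric space is countable. Indeed, for each $\xi$ some member of a countable base meets $G_\xi$ but not $G_{\xi+1}$, and these members are distinct. Hence $\Lambda_\xi$ becomes empty at a countable ordinal. No pair is first removed at a limit ordinal. So for every $(s,L)\in\Lambda_0$ there is a $\xi$ with

$$(s,L)\in\Lambda_\xi\qquad\text{and}\qquad\omega_n(A(s,L),G_\xi)=O(\rho_n(s)). \tag{6}$$

*Step 2: an interval for $r\in\Gamma$.* For fixed $\xi$ and $L$, the collection $\{A(s,L):(s,L)\in\Lambda_\xi\}$ is totally ordered by inclusion. It is nonempty for countably many pairs $(\xi,L)$. Give these pairs positive levels $\beta_{\xi,L}$ with sum at most $\alpha$. Let $J_{\xi,L}(\kappa)$ be the intervals of Lemma 1 for that collection, with $G=G_\xi$ and $\beta=\beta_{\xi,L}$. Define

$$\hat\kappa=1+\Big(n^{-1}\sum_iY_i^2\Big)^{1/2},\qquad C_n^\Gamma=\bigcap_{(\xi,L):\ G_\xi\text{ retained}}J_{\xi,L}(\hat\kappa),$$

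where an intersection over no indices is $\mathbb R$. The statistic $\hat\kappa$ converges in probability to a constant greater than $\kappa_0=\max(1,\sigma)$.

Fix $r\in\Gamma$. If some nonempty $G_\xi$ omits $r$, there is a least such $\xi$, and that set contains all the others which omit $r$. By Lemma 2, with probability tending to one the retained sets are exactly those containing $r$. On this event, and when $\hat\kappa\ge\kappa_0$,

$$C_n^\Gamma\supset\bigcap_{(\xi,L):\ r\in G_\xi}J_{\xi,L}(\kappa_0).$$

By Lemma 1(i) and the union bound, the right side misses $\theta(r)$ with probability at most $\alpha$. This gives (1) on $\Gamma$.

If also $r\in\mathcal F(s,L)$, take $\xi$ from (6). Then $r\in G_\xi$, so $C_n^\Gamma\subset J_{\xi,L}(\hat\kappa)$ with probability tending to one. Lemma 1(ii)–(iii) and (6) give $|C_n^\Gamma|=O_{P_r}(\rho_n(s))$.

*Step 3: choosing the class.* Take a nonincreasing sequence $t_l$ in $S$ such that every $s\in S$ is at least some $t_l$. The classes $\Gamma_l=\mathcal F(t_l,l)$ increase to $\mathcal F$. Let $\hat l$ be the least $l$ for which $\Gamma_l$ is retained, and put $C_n=C_n^{\Gamma_{\hat l}}$. If there is no such $l$, put $C_n=\mathbb R$. By Lemma 2, with probability tending to one $\hat l$ is the least $l$ with $r\in\Gamma_l$. Step 2 now gives (1) and (2). $\square$

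For regular $F$ with density $\varphi$, the standard inequality $\|\sqrt{\varphi(\cdot-t)}-\sqrt\varphi\|_2\le|t|\sqrt{\mathcal I}/2$ and the subadditivity of squared Hellinger distance give

$$\sup_E|P_f(E)-P_g(E)|\le\tfrac12\sqrt{\mathcal I}\,\|f-g\|_{2,n}. \tag{7}$$

All our lower bounds use the following consequence.

**Lemma 3** *Let $F$ be regular. Let $G\subset C[0,1]$ carry a complete metric in which convergence implies uniform convergence, and in which the linear functional $\theta$ is continuous. Suppose that for every nonempty open $U\subset G$ and every $\delta\in(0,1)$ there are, for infinitely many $n$, functions $f$ and $g$ such that the segment joining them lies in $U$ and*

$$\|g-f\|_{2,n}\le\delta,\qquad P_f\big(|C_n|\ge\delta\,|\theta(g-f)|\big)\le\delta .$$

*Then $\liminf_nP_r(\theta(r)\in C_n)=0$ on a residual subset of $G$.*

PROOF: We may take $C_n$ closed, since this leaves its length unchanged and does not reduce its coverage. By (7) and Fatou's lemma, $\pi_n(r)=P_r(\theta(r)\in C_n)$ is upper semicontinuous on $G$. The sets

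$$O_N=\bigcup_{n\ge N}\{r\in G:\pi_n(r)<1/N\}$$

are therefore open. It suffices to prove that they are dense.

Fix $U$ and $N$, and let $\delta=1/q$ for a large integer $q$. Take $n\ge N$, $f$ and $g$ as in the hypothesis, and put $g_i=f+i\delta(g-f)$ for $i=1,\dots,q$. An interval shorter than $\delta|\theta(g-f)|$ contains at most one of the values $\theta(g_i)$. Hence some $i$ satisfies $P_f(\theta(g_i)\in C_n)\le1/q+\delta=2\delta$. By (7), $\pi_n(g_i)\le(2+\sqrt{\mathcal I}/2)\delta$. For large $q$ this places $g_i$ in $O_N\cap U$. $\square$

PROOF OF THEOREM 1(b): We verify the hypothesis of Lemma 3 on the compact convex set $G$. Fix $U$ and $\delta$. The set $U$ meets some $A_m$. The sets

$$H_N=\{f\in A_m:\ P_f(|C_n|>N\rho_n(s_m))\le\delta\text{ for all } n\ge N\}$$

are closed by (7), and they cover $A_m$. By Baire's theorem, some $H_N$ contains a nonempty relatively open subset $W$ of $U\cap A_m$.

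Fix $f_0\in W$. Since $A_m$ and $G$ are bounded and convex, there is a $\lambda\in(0,\delta]$ such that the map $\chi(g)=f_0+\lambda(g-f_0)$ sends $A_m$ into $W$ and $G$ into $U$. By Definition 2, for infinitely many $n\ge N$ there are $f\in A_m$ and $g\in G$ with

$$\|g-f\|_{2,n}\le1,\qquad|\theta(g-f)|>\frac{N\rho_n(s_m)}{\lambda\delta}.$$

The pair $\chi(f),\chi(g)$ has all the required properties, because $\chi(f)\in H_N$. $\square$

For the remaining proofs, put

$$\mu_h=\int_0^1h^{-1}K((x-u)/h)\,r(u)\,du .$$

**Lemma 4** *(i) For $r\in\Sigma(s,L)$ and $h>0$, uniformly in $x\in[\eta,1-\eta]$,*

$$|\mu_h-r(x)|\le\gamma_sLh^s,\qquad|E_r\hat r_h(x)-\mu_h|\le CLn^{-\min(s,1)},\qquad\sum_iw_i(x)^2\le\frac C{nh}.$$

*(ii) $\omega_n(\Sigma(s,L),\Sigma(s,L))=O(\psi_n(s))$.*

*(iii) Given $\bar s,\ell>0$, there is a $c>0$ with the following property. For all $0<s\le\bar s$ and all $n$, some infinitely differentiable $g\in\Sigma(s,\ell)$ has $\|g\|_{2,n}\le1$ and $g(x)=c\,\psi_n(s)$.*

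PROOF: Let $P$ be the Taylor polynomial of $r$ at $x$, of degree $\lceil s\rceil-1$. On $[0,1]$ we have $|r(u)-P(u)|\le L|u-x|^s$. Outside $[0,1]$ we have $|u-x|\ge\eta$, and so $|P(u)|\le eL\eta^{-s}|u-x|^s$. The kernel reproduces $P$ when integrated over the whole line, which gives the first bound in (i). The cells $[u_{i-1},u_i]$ have length at most $C/n$. The second bound follows from the continuity of $r$ of order $\min(s,1)$, and the third from the Cauchy–Schwarz inequality on each cell.

For (ii), apply (i) to $d=g-f\in\Sigma(s,2L)$. If $\|d\|_{2,n}\le1$, then

$$|d(x)|\le C\{(nh)^{-1/2}+h^s+n^{-\min(s,1)}\}.$$

Now take $h=n^{-1/(2s+1)}$.

For (iii), use the same $h$ and $g(u)=ch^s\phi((u-x)/h)$. Here $\phi$ is infinitely differentiable, is supported in $[-1,1]$, and satisfies $0\le\phi\le\phi(0)=1$. Since $1/n\le h\le1$,

$$\|g\|_{(s)}\le2c\max_{j\le\lceil\bar s\rceil}\|\phi^{(j)}\|_\infty,\qquad\|g\|_{2,n}^2\le Cc^2nh^{2s+1}=Cc^2 .$$

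A sufficiently small $c$ meets both requirements. $\square$

PROOF OF THEOREM 2: Put $\ell=B(s_0)$. Then $\Sigma(s,\ell)\subset\mathcal H_s\subset\Sigma(s,B(s))$.

Suppose a nonincreasing sequence $s_m$ violates (5). The sets $A_m=\Sigma(s_m,\ell)$ increase, contain zero, and lie in $\mathcal H_{s_0}$. By Lemma 4(iii),

$$\omega_n(A_m,G)\ge c\sup_i\psi_n(s_i)=c\,\psi_n(s_*).$$

They form an obstruction, so the targets are not attainable.

Conversely, suppose (5) always holds. Enlarge the family by setting $\mathcal F(s_0,L)=\Sigma(s_0,L\ell)$. Consider any sets $A_m$ and indices $s_m$ as in Definition 2, and let $s_*=\inf_ms_m$.

We first show that $G$ lies in a ball $\Sigma(s_*,L')$. If $s_*=s_0$, this holds because $G$ lies in one class. If $s_*>s_0$, then each $A_m$ lies in $\mathcal H_{\min(s_m,s_1)}\subset\Sigma(s_*,B(s_1))$, and this ball is closed.

Lemma 4(ii) now gives $\omega_n(A_m,G)=O(\psi_n(s_*))$ for all $m$. Apply (5) to a nonincreasing sequence drawn from $\{s_m\}$, with repetition allowed, that tends to $s_*$. It follows that $\omega_n(A_m,G)=O(\rho_n(s_m))$ for some $m$. So there is no obstruction, and Theorem 1(a) applies to the enlarged family. $\square$

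PROOF OF COROLLARY 1: (a) In a well-ordered set every nonincreasing sequence is eventually constant, so (5) holds. If $s_m$ is strictly decreasing, then $\psi_n(s_*)/\psi_n(s_m)$ is a positive power of $n$ for each $m$, so (5) fails.

(b) Suppose $s_1>s_2>\cdots$ are nearly optimal. Then $|C_n|=O_{P_r}(\psi_n(s_{m+1}))$ at each $r\in\Sigma(s_m,L)$. With the targets $\rho_n(s_m)=\psi_n(s_{m+1})$, these balls form an obstruction inside $\Sigma(s_0,L)$, as in the proof of Theorem 2. Theorem 1(b) then contradicts the assumed coverage.

(c) A band gives an interval at $x$, so necessity follows from (a). For sufficiency, let $h=(\log n/n)^{1/(2s+1)}$. Then

$$\sup_{r\in\mathcal H_s}E_r\sup_{u\in[\eta,1-\eta]}|\hat r_h(u)-r(u)|\le C_s(\log n/n)^{s/(2s+1)}. \tag{8}$$

To see this, bound the bias by Lemma 4(i). On a grid of mesh $n^{-3}$, the expected maximum of the Gaussian noise is $O(\sqrt{\log n/(nh)})$. Between grid points, its derivative is at most $h^{-1}\|K'\|_1\max_i|\epsilon_i|$, so the remaining error is negligible.

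Choose positive $\beta_s$, $s\in S$, with sum at most $\alpha$. By (8) and Markov's inequality, there is a band of the required width with coverage at least $1-\beta_s$ on $\mathcal H_s$. Intersect these bands over the retained classes. If $r$ is not in every class, there is a least $s$ with $r\notin\mathcal H_s$. By Lemma 2, the retained classes are therefore exactly those containing $r$, with probability tending to one. Coverage and width follow as in Step 2 of the proof of Theorem 1(a).

(d) Suppose $s_m$ is strictly decreasing in $S\cap(1,\infty)$. Let $A_m$ consist of the nondecreasing members of $\Sigma(s_m,\ell)$, where $\ell=B(s_0)$. The function $f(u)=\ell u/2$ belongs to every $A_m$. If $g\in\Sigma(s_{m+1},\ell/2)$, then $|g'|\le\ell/2$, so $f+g\in A_{m+1}$. Lemma 4(iii) gives $\omega_n(A_m,G)\ge c\,\psi_n(s_{m+1})$, and we have an obstruction.

Conversely, let $S\cap[1,\infty)$ be well-ordered, and consider sets and indices as in Definition 2. If all $s_m>1$, there is a least one. Then $G$ lies in the corresponding class, and Lemma 4(ii) rules out an obstruction.

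Otherwise some $s=s_m$ is at most 1. Let $f\in A_m$ and $g\in G$ satisfy $\|g-f\|_{2,n}\le1$, and put $h=n^{-1/(2s+1)}$. For large $n$, the interval $[x,x+h]$ contains at least $cnh$ design points. Averaging over them and using the monotonicity of $g$ gives

$$g(x)\le f(x)+B(s)h^s+(cnh)^{-1/2}.$$

Averaging over $[x-h,x]$ gives the matching lower bound. Thus $\omega_n(A_m,G)=O(\psi_n(s_m))$, and again there is no obstruction. $\square$

PROOF OF THEOREM 3: (a) Suppose the stated condition holds. Any $G$ in Definition 2 lies in some $\Sigma(t,L)$, so Lemma 4(ii) rules out an obstruction.

Suppose instead that $\psi_n(t)\ne O(\rho_n(s))$. Replacing $t$ by $\min(s,t)$, we may assume $t\le s$. Take $A_m=\Sigma(s,m)\cap\Sigma(t,1)$ and $s_m=s$. Then $G$ contains every infinitely differentiable member of $\Sigma(t,1)$. Lemma 4(iii) gives $\omega_n(A_m,G)\ge c\,\psi_n(t)$, so this is an obstruction.

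(b) A nonempty open subset $U$ of $C^k[0,1]$ contains a polynomial $f$. For some finite $j\le k$ and some $\ell>0$, it also contains $f+g$ for every infinitely differentiable $g\in\Sigma(j,\ell)$. Let $g_n$ be given by Lemma 4(iii) with $s=j$. Since $|C_n|=o_{P_f}(\psi_n(j))$, the pair $f,\ f+\delta g_n$ satisfies the hypothesis of Lemma 3 for all large $n$.

(c) Take a single index $s$ and the classes

$$\mathcal F(s,L)=\{r\in C^\infty[0,1]:\|r^{(j)}\|_\infty\le L^{j+1}j!\text{ for all } j\ge0\}.$$

They are compact and convex, and their union is the set of analytic functions. By Theorem 1(a), it suffices to show that the modulus of each class against itself is $O(\sqrt{\log n/n})$.

Let $d$ be a difference of two members with $\|d\|_{2,n}\le1$. Put $V=[x-a,x+a]$, where $a=\min(\eta,1/(2L))$, and let $q=\lceil\log_2n\rceil$. The Taylor polynomial $P$ of $d$ at $x$, of degree $q-1$, satisfies $|d-P|\le2L/n$ on $V$. Hence $\sum_{x_i\in V}P(x_i)^2\le C$. Comparing this sum with an integral gives, for large $n$,

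$$\int_VP^2\le\frac Cn+\frac Cn\sup_V|(P^2)'| .$$

Expansion in Legendre polynomials gives $\sup_VP^2\le Cq^2\int_VP^2$ and, at the center, $P(x)^2\le Cq\int_VP^2$. Markov's inequality for polynomials gives $\sup_V|(P^2)'|\le Cq^2\sup_VP^2$. Since $q^4/n\to0$, we conclude that $\int_VP^2\le C/n$. Therefore $d(x)^2=P(x)^2\le Cq/n$. $\square$

PROOF OF THEOREM 4: Fix a Lipschitz function $r$. Let $S(r)$ be the set of $s\in S$ such that

$$|\mu_h-\mu_{h/2}|\le c_th^t\qquad\text{for all dyadic } h \text{ and all } t\in S\cap(1,s]. \tag{9}$$

This is an initial segment of $S$ containing 1. By Lemma 4(i), it contains every $s$ with $r\in\mathcal H_s$.

*The bandwidth.* By Lemma 4(i) and Chebyshev's inequality, with probability tending to one,

$$|\hat r_h(x)-\mu_h|\le\tfrac12n^{-1/4}\qquad\text{for all dyadic } h\ge1/(2\log n).$$

On this event every member of $S(r)$ is accepted. If $S(r)\ne S$, the complement has a least element. For that element, (9) fails strictly at some fixed $t$ and $h$. For large $n$, that element and all larger ones are then rejected on the same event.

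So with probability tending to one, $\hat h$ equals the nonrandom bandwidth $h_n$ obtained from Step 2 of the algorithm with $S(r)$ as the accepted set. It suffices to analyze the procedure at $h_n$. We have $c\,\tau_nn^{-1/3}\le h_n\le\tau_n$, so $h_n\to0$ and $nh_n\to\infty$.

*The bias.* Choose $s\in S(r)$, possibly depending on $n$, with $h_n\le2\tau_n(nc_s^2)^{-1/(2s+1)}$. If $s>1$, summing (9) over $h_n,h_n/2,\dots$ gives $|\mu_{h_n}-r(x)|\le2c_sh_n^s$. Once $2\tau_n\le1$, it follows that

$$\sqrt{nh_n}\,|\mu_{h_n}-r(x)|\le2(2\tau_n)^{s+1/2}\le2(2\tau_n)^{3/2}.$$

If $s=1$, Lemma 4(i) gives the bound $\gamma_1\|r\|_{(1)}(2\tau_n)^{3/2}$ instead. The discretization error is $O(1/n)$. Thus

$$\sqrt{nh_n}\,\{E_r\hat r_{h_n}(x)-r(x)\}\to0. \tag{10}$$

*The sampling law.* Write $w_i=w_i(x)$ and $v_n^2=\sum_iw_i^2$. Choose $R$ with $\int_{|u|>R}|K|\le1/2$. For large $n$, the cells meeting $[x-Rh_n,x+Rh_n]$ number $O(nh_n)$, and their weights sum to at least $1/2$. Together with Lemma 4(i), this shows that $v_n^2\asymp1/(nh_n)$. Also $\max_i|w_i|=O(1/(nh_n))=o(v_n)$. Lindeberg's theorem and (10) give

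$$v_n^{-1}\sum_iw_i\epsilon_i\Rightarrow N(0,\sigma^2),\qquad v_n^{-1}\{\hat r_{h_n}(x)-r(x)\}\Rightarrow N(0,\sigma^2).$$

*The bootstrap law.* Here we follow [2, 20]. Let $d_2$ be the Mallows metric. The empirical law of the true errors at the design points in $[\eta,1-\eta]$ converges to $F$ in $d_2$, in probability [2, Lemma 8.4]. By Lemma 4(i), uniformly over these points,

$$E_r\{\hat r_{h_n}(x_i)-r(x_i)\}^2=O(h_n^2+n^{-2}+(nh_n)^{-1})\to0 .$$

Pairing each residual with its error shows that the empirical law of the residuals has the same limit. Their mean therefore tends to zero, and the law $\tilde F_n$ of the centered residuals satisfies $d_2(\tilde F_n,F)\to_P0$.

Now $\hat r^*(x)-E^*\hat r^*(x)=\sum_iw_i\epsilon_i^*$. Using independent optimal couplings of the centered summands gives

$$d_2\Big(v_n^{-1}\sum_iw_i\epsilon_i^*,\ v_n^{-1}\sum_iw_i\epsilon_i\Big)\le d_2(\tilde F_n,F)\to_P0,$$

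where the first law is conditional on the data. Hence $q_\beta^*/v_n\to_P\sigma\Phi^{-1}(\beta)$ for every $\beta\in(0,1)$, and the coverage tends to $1-\alpha$.

Finally, $|C_n|=O_{P_r}((nh_n)^{-1/2})$, and $h_n\ge\frac12\tau_n(nc_s^2)^{-1/(2s+1)}$ for every $s\in S(r)$. This gives the stated length. $\square$

## References

[1] T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86(2):655–683, 2018.

[2] P. J. Bickel and D. A. Freedman. Some asymptotic theory for the bootstrap. *Annals of Statistics*, 9(6):1196–1217, 1981.

[3] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. In *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 2021.

[4] L. D. Brown, M. G. Low, and L. H. Zhao. Superefficiency in nonparametric function estimation. *Annals of Statistics*, 25(6):2607–2625, 1997.

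[5] A. D. Bull. Honest adaptive confidence bands and self-similar functions. *Electronic Journal of Statistics*, 6:1490–1516, 2012.

[6] A. D. Bull and R. Nickl. Adaptive confidence sets in $L^2$. *Probability Theory and Related Fields*, 156:889–919, 2013.

[7] T. T. Cai and M. G. Low. An adaptation theory for nonparametric confidence intervals. *Annals of Statistics*, 32(5):1805–1840, 2004.

[8] S. Calonico, M. D. Cattaneo, and M. H. Farrell. On the effect of bias estimation on coverage accuracy in nonparametric inference. *Journal of the American Statistical Association*, 113(522):767–779, 2018.

[9] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22(1):106–117, 1994.

[10] D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1):238–270, 1994.

[11] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

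[12] R. Freivalds and C. H. Smith. On the role of procrastination in machine learning. *Information and Computation*, 107(2):237–271, 1993.

[13] Th. Gasser and H.-G. Müller. Kernel estimation of regression functions. In *Smoothing Techniques for Curve Estimation*, Lecture Notes in Mathematics 757, pages 23–68. Springer, 1979.

[14] E. Giné and R. Nickl. Confidence bands in density estimation. *Annals of Statistics*, 38(2):1122–1170, 2010.

[15] W. Härdle and A. W. Bowman. Bootstrapping in nonparametric regression: local adaptive smoothing and confidence bands. *Journal of the American Statistical Association*, 83(401):102–110, 1988.

[16] W. Härdle and J. S. Marron. Bootstrap simultaneous error bars for nonparametric regression. *Annals of Statistics*, 19(2):778–796, 1991.

[17] M. Hoffmann and R. Nickl. On adaptive inference and confidence bands. *Annals of Statistics*, 39(5):2383–2409, 2011.

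[18] I. A. Ibragimov. Estimation of analytic functions. In *State of the Art in Probability and Statistics*, IMS Lecture Notes–Monograph Series 36, pages 359–383, 2001.

[19] M. G. Low. On nonparametric confidence intervals. *Annals of Statistics*, 25(6):2547–2554, 1997.

[20] T. L. McMurry and D. N. Politis. Bootstrap confidence intervals in nonparametric regression with built-in bias correction. *Statistics & Probability Letters*, 78(15):2463–2469, 2008.

[21] J. Pfanzagl. The nonexistence of confidence sets for discontinuous functionals. *Journal of Statistical Planning and Inference*, 75:9–20, 1998.

[22] D. Picard and K. Tribouley. Adaptive confidence interval for pointwise curve estimation. *Annals of Statistics*, 28(1):298–335, 2000.

[23] H. Putter and W. R. van Zwet. Resampling: consistency of substitution estimators. *Annals of Statistics*, 24(6):2297–2318, 1996.
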